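\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wG}{\widehat{\Gamma}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\Uw}{\Upsilon_{\mathrm{w}}}
\newcommand{\convd}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{A one--dimensional proof of the limit law of a test\\ for equality of several covariance operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance operators of several functional samples can be compared through the Hilbert--Schmidt distances between their estimators. Boente, Rodriguez and Sued showed that the resulting statistic converges to a weighted sum of chi--square variables, central under the null hypothesis and non--central under root--$n$ local alternatives. In this paper, we derive their result from the central limit theorem for real random variables, applied to a single Gaussian random projection. No central limit theorem for vectors or operators is needed, and no tightness argument takes its place. One variance bound replaces the separate computations made for each model of alternatives. It also weakens the assumptions required in the functional common principal components model.
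\end{abstract}

\section{Introduction}

When curves are observed in several groups, many procedures pool the groups to estimate a common covariance operator, so one needs to test whether pooling is justified. For two samples, Panaretos \textsl{et al.} (2010) and Fremdt \textsl{et al.} (2013) work with projections on principal components, Gaines \textsl{et al.} (2011) follow the union--intersection principle and Pigoli \textsl{et al.} (2014) calibrate distances between operators by permutations. For $k$ samples with total size $n$, Boente, Rodriguez and Sued (2014), from now on BRS, proposed the statistic
\begin{equation}\label{stat}
T_{k,n}=n\sum_{i=2}^k\|\wG_i-\wG_1\|^2\,,
\end{equation}
where $\wG_i$ is the $i$th sample covariance operator and the norm is the Hilbert--Schmidt one. Their main result is the asymptotic distribution of $T_{k,n}$ under the null hypothesis and under local alternatives. A related statistic is studied for Gaussian samples in Guo and Zhang (2016).

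The proof in BRS has two parts. Their Theorems 3.1 and 4.1 assume that the covariance estimators are asymptotically Gaussian in the space of Hilbert--Schmidt operators, and obtain the limit from the Karhunen--Lo\`eve expansion. This part is short, and the difficulty lies in verifying its assumption. Under the null hypothesis, BRS use the central limit theorem for operators of Dauxois \textsl{et al.} (1982). For additive perturbations, they combine it with a decomposition into four empirical operators. For common principal components, they combine it with a further argument in several steps, based on double series in the scores. For general triangular arrays, they rely on a second central limit theorem for operators, due to Gaines \textsl{et al.} (2011).

The usual elementary way to obtain limits of this type is truncation, see Serfling (1980, Section 5.5), Fern\'andez and Rivera (2022) and, more recently, Ferger (2026). One applies the multivariate central limit theorem to $q$ coordinates, bounds the remaining ones uniformly in $n$, and then justifies the exchange of the limits in $n$ and $q$.

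In this paper, we show that one real projection is enough, provided that it is random. To see why, let $S_n$ be a normalized sum of i.i.d.\ centred vectors whose covariance matrix is diagonal with entries $\theta_\ell$, and let $G$ be an independent standard normal vector. Given $S_n$, the variable $\langle G,S_n\rangle$ is normal with variance $\|S_n\|^2$. Given $G$, it is a normalized sum of i.i.d.\ real variables, so it is asymptotically normal with variance $\sum_\ell\theta_\ell G_\ell^2$. Comparing the two descriptions gives $\|S_n\|^2\convd\sum_\ell\theta_\ell G_\ell^2$. The dimension plays no role in this argument. We deal with local alternatives by centring each $\wG_i$ at its own covariance operator. The drift is then exact, and the change of distribution only contributes a centred sum with small variance.

The tools are classical. The Gaussian integral which linearizes a squared norm is the one used by Schoenberg (1938), also known as the Hubbard--Stratonovich transformation. It is familiar from work on the accuracy of the normal approximation in Hilbert spaces, see for instance Nagaev and Chebotarev (1993). The comparison of two sums through a coupling of their terms is the device behind the Mallows distance, see Bickel and Freedman (1981, Section 8). Our contribution is the short proof obtained by combining them with conditioning on the projection.

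Section \ref{prel} fixes the notation and states the only lemma we need. The limit law is given in Section \ref{test}, together with its form under the null hypothesis. Section \ref{alt} covers each of the local alternatives considered in BRS, as well as their statements for general estimators, and Section \ref{concl} concludes. All proofs are in the Appendix.

\section{Preliminaries and notation}\label{prel}

All Hilbert spaces are real and separable, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of any of them. The data take values in $\cH$, and $\cF$ is the space of Hilbert--Schmidt operators on $\cH$. The operator $u\otimes v:w\mapsto\langle v,w\rangle u$ has norm $\|u\|\,\|v\|$ in $\cF$. Throughout, $Z_1,Z_2,\dots$ are independent $N(0,1)$ variables.

For a random element $V$, let $\|V\|_p=(\E\|V\|^p)^{1/p}$. If $\|V\|_2<\infty$, the covariance operator $\Cov(V)=\E\{(V-\E V)\otimes(V-\E V)\}$ is self--adjoint and non--negative, with finite trace. Any operator with these properties has an orthonormal basis of eigenvectors, with non--negative and summable eigenvalues. For independent copies $V_1,\dots,V_m$ of $V$, expanding the square gives
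\begin{equation}\label{var}
\Big\|m^{-1/2}\sum_{j=1}^m(V_j-\E V)\Big\|_2=\|V-\E V\|_2\le\|V\|_2\,.
\end{equation}

We observe $k\ge2$ independent samples. The $i$th one consists of independent copies $X_{i,1},\dots,X_{i,n_i}$ of a random element $X_i$ of $\cH$, with mean $\mu_i$ and covariance operator $\Gamma_i$. The distribution of $X_i$ may depend on $n=n_1+\dots+n_k$, although the notation does not show it. We always assume that $n_i/n\to\tau_i\in(0,1)$. With $\overline X_i$ the $i$th sample mean,
\[
\wG_i=\frac1{n_i}\sum_{j=1}^{n_i}(X_{i,j}-\overline X_i)\otimes(X_{i,j}-\overline X_i)\,.
\]

We quote three results on real random variables, see Billingsley (1995, Section 27) and Feller (1971, Section XIII.1). The third is needed only for Proposition \ref{array}.
\begin{itemize}
\item[\textbf{F1.}] If $y_1,y_2,\dots$ are i.i.d.\ with mean $0$ and variance $\sigma^2\in[0,\infty)$, then $m^{-1/2}\sum_{j\le m}y_j\convd N(0,\sigma^2)$.
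\item[\textbf{F2.}] If $Q_n$ and $Q$ take values in $[0,\infty)$ and $\E e^{-sQ_n}\to\E e^{-sQ}$ for all $s>0$, then $Q_n\convd Q$.
\item[\textbf{F3.}] Let each row of a triangular array consist of independent centred variables. If the sum of their variances tends to $\sigma^2\in[0,\infty)$ and, for some $p>2$, the sum of their $p$th absolute moments tends to $0$, then the row sums converge in distribution to $N(0,\sigma^2)$.
\end{itemize}

The conclusion of the next lemma is well known as a consequence of the central limit theorem in Hilbert spaces. We prove it directly from F1 and F2.

\begin{lemma}\label{core}
Let $V_1,\dots,V_k$ be centred random elements of a Hilbert space $\cK$, with $\|V_i\|_2<\infty$ and distributions not depending on $n$. Let $V_{i,j}\sim V_i$ be all independent, let $d\in\cK$ and define
\[
S_n=d+\sum_{i=1}^k n_i^{-1/2}\sum_{j=1}^{n_i}V_{i,j}\,.
\]
If $\{v_\ell\}$ is an orthonormal basis of eigenvectors of $C=\sum_i\Cov(V_i)$ with eigenvalues $\{\theta_\ell\}$, then $\|S_n\|^2\convd\sum_\ell\big(\theta_\ell^{1/2}Z_\ell+\langle d,v_\ell\rangle\big)^2$.
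\end{lemma}

\section{The test statistic}\label{test}

The hypothesis $H_0:\Gamma_1=\dots=\Gamma_k$ is rejected for large values of the statistic (\ref{stat}). To describe its limit, define $J_i:\cF\to\cF^{k-1}$ by $J_1u=(-u,\dots,-u)$ and, for $i\ge2$, $J_iu=(0,\dots,u,\dots,0)$ with $u$ in position $i-1$. Then $T_{k,n}=\|\sqrt n\sum_iJ_i\wG_i\|^2$. Given self--adjoint non--negative operators $\Upsilon_1,\dots,\Upsilon_k$ on $\cF$ with finite trace, put
\begin{equation}\label{Uw}
\Uw=\sum_{i=1}^k\tau_i^{-1}J_i\Upsilon_iJ_i^*\,.
\end{equation}
The $r$th component of $\Uw(u_1,\dots,u_{k-1})$ is $\tau_{r+1}^{-1}\Upsilon_{r+1}u_r+\tau_1^{-1}\Upsilon_1(u_1+\dots+u_{k-1})$, so this is the operator used in BRS. From now on, $\{v_\ell\}$ is an orthonormal basis of $\cF^{k-1}$ such that $\Uw v_\ell=\theta_\ell v_\ell$.

We treat the null hypothesis and the local alternatives together, under the following assumptions.
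\begin{itemize}
\item[\textbf{A1.}] For $2\le i\le k$, $\Gamma_i=\Gamma_1+n^{-1/2}\Delta_i$, where $\Delta_i\in\cF$ does not depend on $n$.
\item[\textbf{A2.}] For $1\le i\le k$, there is a centred random element $\xi_i$ of $\cH$, not depending on $n$ and defined on the same probability space as $X_i$, such that $\|\xi_i\|_4<\infty$ and $\|X_i-\mu_i-\xi_i\|_4\to0$.
\end{itemize}
Under A1, we write $\Delta=(\Delta_2,\dots,\Delta_k)$ and $\eta_\ell=\langle\Delta,v_\ell\rangle$.

\begin{theorem}\label{main}
Assume A1 and A2, and take $\Upsilon_i=\Cov(\xi_i\otimes\xi_i)$ in (\ref{Uw}). Then
\begin{equation}\label{limit}
T_{k,n}\convd Q=\sum_{\ell\ge1}\big(\theta_\ell^{1/2}Z_\ell+\eta_\ell\big)^2\,.
\end{equation}
\end{theorem}

The choice $\xi_i=X_i-\mu_i$ and $\Delta=0$ gives the null distribution, which is Corollary 3.1 in BRS.

\begin{corollary}\label{null}
Assume that the distributions of the $X_i$ do not depend on $n$ and that $\E\|X_i\|^4<\infty$. Take $\Upsilon_i=\Cov\{(X_i-\mu_i)\otimes(X_i-\mu_i)\}$. Under $H_0$, $T_{k,n}\convd\sum_{\ell\ge1}\theta_\ell Z_\ell^2$.
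\end{corollary}

\begin{remark}\mbox{}
\begin{itemize}
\item[a)] BRS write the terms of $Q$ as $\theta_\ell(Z_\ell+\eta_\ell/\sqrt{\theta_\ell})^2$. The form (\ref{limit}) is the same when $\theta_\ell>0$ and remains meaningful when $\theta_\ell=0$. The order of the eigenvalues is irrelevant.
\item[b)] If $\xi_i=\sum_m\lambda_m^{1/2}f_{im}\phi_m$ with $\{\phi_m\}$ orthonormal, the coordinate of $\xi_i\otimes\xi_i$ on $\phi_m\otimes\phi_r$ is $(\lambda_m\lambda_r)^{1/2}f_{im}f_{ir}$. The series which define $\Upsilon_i$ in equations (1) and (11) of BRS are the expansion of $\Cov(\xi_i\otimes\xi_i)$ in these coordinates.
\end{itemize}
\end{remark}

\section{Behaviour under local alternatives}\label{alt}

In the two models studied by BRS, the distribution of $X_1$ is fixed, $\E\|X_1\|^4<\infty$ and $\Gamma_1=\sum_\ell\lambda_\ell\,\phi_\ell\otimes\phi_\ell$ with $\{\phi_\ell\}$ orthonormal. We put $\xi_1=X_1-\mu_1$. For $i\ge2$, the models are as follows.
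\begin{itemize}
\item[\textbf{M1.}] \textsl{Additive perturbation.} Here $X_i=W_i+n^{-1/4}R_i$, where $W_i$ and $R_i$ are independent, $\|W_i\|_4$ and $\|R_i\|_4$ are finite and $\Cov(W_i)=\Gamma_1$. We put $\xi_i=W_i-\E W_i$ and $\Delta_i=\Cov(R_i)$.
\item[\textbf{M2.}] \textsl{Common principal components.} Here $X_i=\mu_i+\sum_\ell\lambda_{i,\ell}^{1/2}f_{i\ell}\,\phi_\ell$, where $\lambda_{i,\ell}=\lambda_\ell(1+n^{-1/2}\Delta_{i,\ell})\ge0$ and the scores $f_{i\ell}$, $\ell\ge1$, are centred and uncorrelated with variance one. The numbers $\sigma_{i,\ell}=(\E f_{i\ell}^4)^{1/2}$ are finite and satisfy
\begin{equation}\label{cond}
\sum_{\ell\ge1}\lambda_\ell\,(1+|\Delta_{i,\ell}|)\,\sigma_{i,\ell}<\infty\,.
\end{equation}
We put $\xi_i=\sum_\ell\lambda_\ell^{1/2}f_{i\ell}\,\phi_\ell$ and $\Delta_i=\sum_\ell\lambda_\ell\Delta_{i,\ell}\,\phi_\ell\otimes\phi_\ell$.
\end{itemize}

\begin{corollary}\label{models}
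Under M1 or M2, the limit (\ref{limit}) holds with $\Upsilon_i=\Cov(\xi_i\otimes\xi_i)$.
\end{corollary}

\begin{remark}
In the second model, BRS require four series to converge, among them $\sum_\ell\lambda_\ell\sigma_{i,\ell}$ and $\sum_\ell\lambda_\ell\Delta_{i,\ell}^2\sigma_{i,\ell}$. Since $2|x|\le1+x^2$, their conditions imply (\ref{cond}), so Corollary \ref{models} contains their Corollary 4.1. The converse implication fails, as shown by Gaussian scores with $\lambda_\ell=\ell^{-3}$ and $\Delta_{i,\ell}=\ell$. In fact, for Gaussian scores (\ref{cond}) only says that $\Delta_i$ is trace class, which is necessary for $\Gamma_i$ to be a covariance operator.
\end{remark}

BRS also consider, in their Proposition 4.3, alternatives for which $X_i-\mu_i$ need not converge. The same proof covers them when F3 is used in place of F1. Note that the convergence assumed below is automatic for a population whose distribution is fixed.

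\begin{proposition}\label{array}
Assume A1. Assume also that, for $1\le i\le k$ and some $\delta>0$, $\sup_n\E\|X_i\|^{4+\delta}<\infty$ and $\Cov\{(X_i-\mu_i)\otimes(X_i-\mu_i)\}\to\Upsilon_i$ in trace norm. Then (\ref{limit}) holds.
\end{proposition}

None of the above results passes through Theorems 3.1 and 4.1 of BRS. As those theorems also apply to other estimators, we include them for completeness. Their assumption already contains the central limit theorem, so little is left to simplify. The few lines given in the Appendix are the argument of BRS, with Parseval's identity in place of the Karhunen--Lo\`eve expansion.

\begin{proposition}\label{general}
Let $\tG_1,\dots,\tG_k$ be independent estimators such that $\sqrt{n_i}(\tG_i-\Gamma_i)\convd U_i$ in $\cF$, where $U_i$ is centred Gaussian with covariance operator $\Upsilon_i$. Then
\[
n\sum_{i=2}^k\|(\tG_i-\Gamma_i)-(\tG_1-\Gamma_1)\|^2\convd\sum_{\ell\ge1}\theta_\ell Z_\ell^2\,.
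\]
Under A1, the assumption is equivalent to $\sqrt{n_i}(\tG_i-\Gamma_1)\convd U_i+\tau_i^{1/2}\Delta_i$, with $\Delta_1=0$, and it implies that $n\sum_{i=2}^k\|\tG_i-\tG_1\|^2\convd Q$.
\end{proposition}

\section{Conclusions}\label{concl}

We have obtained the asymptotic distribution of $T_{k,n}$ in every setting considered by BRS, under their assumptions or weaker ones, starting from limit theorems for real random variables. The proof has two steps. The bound (\ref{var}) reduces the statistic to the squared norm of a sum of independent terms, and a random projection gives the limit of that norm. Each of the two models of alternatives then requires only a check of convergence in fourth mean. The bootstrap calibration in Section 5 of BRS concerns the estimation of the limit law, and we have not revisited it.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

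\begin{proof}[\textbf{Proof of Lemma \ref{core}}]
Let $G=(G_\ell)$ be a sequence of independent $N(0,1)$ variables, independent of the $V_i$, the $V_{i,j}$ and the $Z_\ell$. For $x\in\cK$, define
\[
L(x)=\sum_\ell G_\ell\langle x,v_\ell\rangle\,,
\]
with $L(x)=0$ if the series diverges. For fixed $x$, the terms are independent and centred with summable variances, so the series converges almost surely, and $L(x)\sim N(0,\|x\|^2)$. By Fubini's theorem, the series $L(V)$ converges almost surely for any random element $V$ independent of $G$. Thus $L$ respects finite linear combinations of such elements almost surely. Conditioning on $V$ gives
\begin{equation}\label{ident}
\E\cos\{tL(V)\}=\E\exp(-t^2\|V\|^2/2)\,,\qquad t\in\mathbb{R}\,.
\end{equation}

We now condition on $G$ instead. Let $g_q=\sum_{\ell\le q}G_\ell v_\ell$. Given $G$, the variable $\langle g_q,V_i\rangle$ has mean $0$ and variance $\langle g_q,\Cov(V_i)g_q\rangle$. Moreover, $\E\{L(V_i)-\langle g_q,V_i\rangle\}^2=\E\sum_{\ell>q}\langle V_i,v_\ell\rangle^2\to0$ as $q\to\infty$, so the first two conditional moments converge in $L^1$. Hence
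\begin{equation}\label{moments}
\E\{L(V_i)\mid G\}=0\,,\qquad
\sum_{i=1}^k\E\{L(V_i)^2\mid G\}=\lim_{q\to\infty}\langle g_q,Cg_q\rangle\,,
\end{equation}
with the limit taken in $L^1$. This limit equals $\sigma^2=\sum_\ell\theta_\ell G_\ell^2$, which is almost surely finite.

Given $G$, the variable $L(S_n)=L(d)+\sum_in_i^{-1/2}\sum_jL(V_{i,j})$ is a constant plus $k$ independent normalized sums of i.i.d.\ real variables. By F1 and (\ref{moments}), for almost every $G$ its conditional distribution converges to $N(L(d),\sigma^2)$.

Put $S=d+\sum_\ell\theta_\ell^{1/2}Z_\ell v_\ell$, which is well defined because $\sum_\ell\theta_\ell Z_\ell^2<\infty$ almost surely. Given $G$, the distribution of $L(S)=L(d)+\sum_\ell\theta_\ell^{1/2}G_\ell Z_\ell$ is exactly $N(L(d),\sigma^2)$. Therefore, for every $t$,
\begin{equation}\label{condlim}
\E[\cos\{tL(S_n)\}\mid G]\longrightarrow\E[\cos\{tL(S)\}\mid G]\qquad\text{almost surely.}
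\end{equation}
Bounded convergence and (\ref{ident}) give $\E\exp(-t^2\|S_n\|^2/2)\to\E\exp(-t^2\|S\|^2/2)$. By F2, $\|S_n\|^2\convd\|S\|^2=\sum_\ell(\theta_\ell^{1/2}Z_\ell+\langle d,v_\ell\rangle)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Only the distribution of the samples matters, so for each $n$ we may assume that they come from independent pairs $(X_{i,j},\xi_{i,j})\sim(X_i,\xi_i)$. Let $x_{i,j}=X_{i,j}-\mu_i$, $\overline x_i=\overline X_i-\mu_i$ and
\[
Y_{i,j}=\xi_{i,j}\otimes\xi_{i,j}-\E(\xi_i\otimes\xi_i)\,,\qquad
B_{i,j}=x_{i,j}\otimes x_{i,j}-\xi_{i,j}\otimes\xi_{i,j}\,.
\]
Since $\wG_i=n_i^{-1}\sum_jx_{i,j}\otimes x_{i,j}-\overline x_i\otimes\overline x_i$, we have
\[
\sqrt{n_i}(\wG_i-\Gamma_i)-n_i^{-1/2}\sum_jY_{i,j}
=n_i^{-1/2}\sum_j(B_{i,j}-\E B_{i,j})-\sqrt{n_i}\;\overline x_i\otimes\overline x_i\,.
\]
Apply (\ref{var}) to the $B_{i,j}$ and to the $x_{i,j}$. Using $x\otimes x-\xi\otimes\xi=(x-\xi)\otimes x+\xi\otimes(x-\xi)$ and the Cauchy--Schwarz inequality, the expected norm of the right-hand side is at most
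\[
\|x_{i,1}-\xi_{i,1}\|_4\,\big(\|x_{i,1}\|_4+\|\xi_{i,1}\|_4\big)+n_i^{-1/2}\|x_{i,1}\|_2^2\,,
\]
which tends to $0$ by A2. Now $\sqrt n\sum_iJ_i\Gamma_i=\Delta$ by A1, $n/n_i\to\tau_i^{-1}$, and $n_i^{-1/2}\sum_jY_{i,j}$ is bounded in $L^2$ by (\ref{var}). Hence, with $V_{i,j}=\tau_i^{-1/2}J_iY_{i,j}$,
\begin{equation}\label{linear}
\sqrt n\sum_{i=1}^kJ_i\wG_i=S_n+o_{\mathbb P}(1)\,,\qquad
S_n=\Delta+\sum_{i=1}^kn_i^{-1/2}\sum_{j=1}^{n_i}V_{i,j}\,.
\end{equation}
In particular, $T_{k,n}^{1/2}=\|S_n\|+o_{\mathbb P}(1)$. As $\sum_i\Cov(V_{i,1})=\Uw$ by (\ref{Uw}), Lemma \ref{core} and Slutsky's lemma give (\ref{limit}).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{models}}]
It is enough to check A1 and A2 for $i\ge2$. Under M1, independence gives A1, and $\|X_i-\mu_i-\xi_i\|_4=n^{-1/4}\|R_i-\E R_i\|_4\to0$.

Under M2, $\Gamma_i=\sum_\ell\lambda_{i,\ell}\,\phi_\ell\otimes\phi_\ell$. Besides, $\Delta_i\in\cF$ by (\ref{cond}), since $\sigma_{i,\ell}\ge1$. So A1 holds. For any real numbers $c_\ell$, Minkowski's inequality gives $\|\sum_\ell c_\ell f_{i\ell}\phi_\ell\|_4^2=\|\sum_\ell c_\ell^2f_{i\ell}^2\|_2\le\sum_\ell c_\ell^2\sigma_{i,\ell}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$ for $a,b\ge0$, we get
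\[
\|\xi_i\|_4^2\le\sum_\ell\lambda_\ell\sigma_{i,\ell}<\infty\,,\qquad
\|X_i-\mu_i-\xi_i\|_4^2\le n^{-1/2}\sum_\ell\lambda_\ell|\Delta_{i,\ell}|\sigma_{i,\ell}\to0\,.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{array}}]
Take $\xi_i=X_i-\mu_i$ in the proof of Theorem \ref{main}. Then $B_{i,j}=0$ and (\ref{linear}) still holds, but the distribution of $V_{i,j}$ now depends on $n$. By assumption, $\|V_{i,1}\|_p$ is bounded for $p=2+\delta/2$, and $C_n=\sum_i\Cov(V_{i,1})\to\Uw$ in trace norm.

Define $G$, $L$, $g_q$, $\sigma^2$ and $S$ as in the proof of Lemma \ref{core}, with $C=\Uw$ and $d=\Delta$. The derivation of (\ref{moments}) is valid in any orthonormal basis. Thus, given $G$, the variables $n_i^{-1/2}L(V_{i,j})$ are independent and centred, and their variances add up to $\sigma_n^2=\lim_q\langle g_q,C_ng_q\rangle$. Write $C_n-\Uw=\sum_r\beta_r\,e_r\otimes e_r$ with $\{e_r\}$ orthonormal, so that $\sum_r|\beta_r|$ is its trace norm. Since $\E\langle g_q,e_r\rangle^2\le1$,
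\[
\E|\sigma_n^2-\sigma^2|=\lim_{q\to\infty}\E\Big|\sum_r\beta_r\langle g_q,e_r\rangle^2\Big|\le\sum_r|\beta_r|\to0\,.
\]
Let $\Lambda_n$ be the sum of the conditional $p$th absolute moments of the same variables. Since $L(x)\sim N(0,\|x\|^2)$,
\[
\E\Lambda_n=\E|Z_1|^p\sum_{i=1}^kn_i^{1-p/2}\,\E\|V_{i,1}\|^p\to0\,.
\]
Every subsequence therefore has a further subsequence along which $\sigma_n^2\to\sigma^2$ and $\Lambda_n\to0$ almost surely. Along it, F3 gives (\ref{condlim}), and so $\|S_n\|^2\convd Q$ as before. The limit does not depend on the subsequence, so the whole sequence converges, and (\ref{limit}) follows from (\ref{linear}).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{general}}]
The equivalence holds because $\sqrt{n_i}(\Gamma_i-\Gamma_1)\to\tau_i^{1/2}\Delta_i$. The two statistics equal $\|d+\sqrt n\sum_iJ_i(\tG_i-\Gamma_i)\|^2$, with $d=0$ and $d=\Delta$, respectively. By independence and continuity, this converges in distribution to $\|d+W\|^2=\sum_\ell(\langle d,v_\ell\rangle+\langle W,v_\ell\rangle)^2$, where $W=\sum_i\tau_i^{-1/2}J_iU_i$ and the $U_i$ are independent. The variables $\langle W,v_\ell\rangle$ are centred and jointly normal with covariances $\langle v_\ell,\Uw v_m\rangle$, so they are independent with distributions $N(0,\theta_\ell)$.
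\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \textsl{Annals of Statistics}, \textbf{9}, 1196--1217.
\item Billingsley, P. (1995). \textsl{Probability and Measure}, 3rd edition. Wiley.
\item Boente, G., Rodriguez, D. and Sued, M. (2014). Testing equality between several populations covariance operators. arXiv:1404.7080.
\item Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \textsl{Journal of Multivariate Analysis}, \textbf{12}, 136--154.
\item Feller, W. (1971). \textsl{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd edition. Wiley.
\item Ferger, D. (2026). Tests for the mean of high-dimensional data. arXiv:2605.16033.
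\item Fern\'andez, T. and Rivera, N. (2022). A general framework for the analysis of kernel-based tests. arXiv:2209.00124.
\item Fremdt, S., Steinebach, J. G., Horv\'ath, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. \textsl{Scandinavian Journal of Statistics}, \textbf{40}, 138--152.
\item Gaines, G., Kaphle, K. and Ruymgaart, F. (2011). Application of a delta-method for random operators to testing equality of two covariance operators. \textsl{Mathematical Methods of Statistics}, \textbf{20}, 232--245.
\item Guo, J. and Zhang, J.-T. (2016). A further study of an $L^2$-norm based test for the equality of several covariance functions. arXiv:1609.04231.
\item Nagaev, S. V. and Chebotarev, V. I. (1993). On the Edgeworth expansion in a Hilbert space. \textsl{Trudy Instituta Matematiki SO RAN}, \textbf{20}, 170--203.
\item Panaretos, V. M., Kraus, D. and Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. \textsl{Journal of the American Statistical Association}, \textbf{105}, 670--682.
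\item Pigoli, D., Aston, J. A. D., Dryden, I. L. and Secchi, P. (2014). Distances and inference for covariance operators. \textsl{Biometrika}, \textbf{101}, 409--422.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \textsl{Annals of Mathematics}, \textbf{39}, 811--841.
\item Serfling, R. J. (1980). \textsl{Approximation Theorems of Mathematical Statistics}. Wiley.
\end{list}

\end{document}
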